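\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\cZ{\mathcal{Z}}

\begin{document}

\title{A Short Proof of the Minimax Lower Bound\\ for Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data curator who answers adaptively chosen queries can limit overfitting by adding noise, but the noise is itself a source of error. For $k$ jointly Gaussian queries of variance at most $\sigma^2$ from a sufficiently rich class, \citet{wang2016minimax} showed that every noise-adding protocol has worst-case squared error at least $\sqrt{k-1}\,\sigma^2/(2\sqrt3)$. Their proof rests on the dual of an infinite-dimensional convex program over noise distributions. In this paper, we prove the theorem in half a page, under the same assumptions and with the larger constant $1/2$. Our adversary rounds each released value to a random sign whose mean is a sine of the observed error. The analysis is one integration by parts and the inequality $\cos x\ge 1-x^2/2$. As complements, we give a short proof of the matching upper bound and determine the minimax rate for linear queries in every dimension.
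\end{abstract}

\section{Introduction}

Classical guarantees for an estimator assume that the quantity to be estimated was chosen independently of the data. In practice an analyst decides what to ask next after seeing earlier answers, and may thereby be led to a statistic on which the sample is unrepresentative. A standard remedy in \emph{adaptive data analysis} is to perturb each answer before it is released \citep{dwork2015preserving,bassily2016algorithmic,russo2016controlling}.

\citet{wang2016minimax} determined the price of this remedy for Gaussian queries. Their main result, Theorem~5, says that over $k$ rounds every noise-adding protocol inflates the squared error by a factor of order $\sqrt k$. Their adversary asks $k-1$ independent queries, guesses the sign of each sampling error by a likelihood ratio test, and aligns her last query with the guesses. Since the test depends on the noise, they must then bound how well any noise can hide a sign. This takes a reduction to centered noise, a passage from conditional to marginal noise laws, a convex program over densities, the inversion of a convolution operator on polynomials, and a dual certificate, with a separate case for small noise.

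We keep their plan of attack but guess the signs by a fixed smooth randomized rule, after which none of these steps is needed. Specifically,
\begin{itemize}
\item we give a half-page proof of the lower bound, with a better constant and with one explicit adversary that works against all protocols (Theorem~\ref{thm:lower});
\item we shorten the proof of the matching upper bound by writing its potential function as the squared norm of a martingale (Theorem~\ref{thm:upper});
\item we show that the minimax risk for linear queries in dimension $d$ has order $\min\{\sqrt k,d\}\sigma^2$, which their paper left open for $k>d$ (Theorem~\ref{thm:linear}).
\end{itemize}
The first item is the purpose of the paper. Its proof is given in full in Section~\ref{sec:lower} and does not use the other two.

\paragraph{Related work}
The Gaussian model and the $O(\sqrt k\sigma^2)$ upper bound originate with \citet{russo2016controlling}, who argue through mutual information. The minimax formulation, the richness assumption and the idea of an attack with one adaptive step are due to \citet{wang2016minimax}. Theirs is the closest work, and the only earlier proof of this lower bound that we know. The thesis of \citet{wang2017thesis}, which we know through the account in \citet{nissim2018limits}, has a bound of the same order for mechanisms that see only the empirical values of Gaussian queries.

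A parallel literature studies bounded statistical queries, where lower bounds come from fingerprinting codes \citep{hardt2014preventing,steinke2015interactive}. For accuracy $\alpha$, \citet{nissim2018limits} show that mechanisms with post hoc generalization need $\tilde\Omega(\sqrt k/\alpha^2)$ samples, while \citet{gribelyuk2026adaptive} show that $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice for unrestricted mechanisms. The fingerprinting attacks design their own population and queries, so they do not directly give the theorem considered here, in which both are prescribed.

Our one tool is Gaussian integration by parts, also called Stein's identity \citep{stein1981estimation}. Using such an identity to show that an accurate answer must correlate with the data is the familiar idea behind fingerprinting lemmas; see \citet{bun2017make} and, for the explicit connection, \citet{portella2024lower}. What we add is that, applied to a randomized guess of the sign, it removes the optimization over noise distributions.

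\section{The Minimax Framework}\label{sec:setup}

We recall the game of \citet[Section~2]{wang2016minimax} between a data curator, called the player, and an adversary who selects the queries.

\subsection{Notation, terminology, and assumptions}

The data set $X$ has distribution $\cD$. Each query $t$ in a class $\cT$ has a real value $\phi_t=\phi_t(X)$, jointly measurable in $(t,X)$, and a population value $\mu_t=\E\phi_t$. The adversary knows $\cD$, hence every $\mu_t$, but does not see $X$. We write $a_{1:i}=(a_1,\dots,a_i)$. Throughout, $\sigma>0$ and $k\ge2$, since otherwise the lower bound is trivial. The standing assumptions are:
\begin{enumerate}
\item[(A).] $(\phi_t:t\in\cT)$ is a Gaussian process.
\item[(B).] $\Var(\phi_t)\le\sigma^2$ for all $t\in\cT$.
\end{enumerate}

\subsection{Problem Setup}

Round $i=1,\dots,k$ has three moves.
\begin{enumerate}
\item The player announces a noise distribution $\cZ_i$ on $\R$. It may be any function of the full history $(\cZ_{1:i-1},T_{1:i-1},A_{1:i-1},Z_{1:i-1})$, which determines the exact values $\phi_{T_1},\dots,\phi_{T_{i-1}}$.
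\item The adversary selects $T_i\in\cT$, possibly at random, using $(\cZ_{1:i},T_{1:i-1},A_{1:i-1})$.
\item The player draws $Z_i\sim\cZ_i$ with fresh randomness and releases $A_i=\phi_{T_i}+Z_i$.
\end{enumerate}
The noise need not be centered, have a density, or have finite moments. The minimax risk is
\[
F_k=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \max_{1\le i\le k}\E(A_i-\mu_{T_i})^2 .
\]

\section{Results}

We first record what independent Gaussian noise achieves. We then prove the main theorem, which says that no protocol does better by more than a constant factor.

\subsection{$k$-Step Adaptive Data Analysis: Upper Bound}

The following slightly sharpens Theorems~1 and~3 of \citet{wang2016minimax}.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume (A) and (B). Let $\cZ_i=\cN(0,w_i^2)$ for fixed $w_1,\dots,w_{k-1}>0$ and $w_k\ge0$, and put $b_i=\sum_{j<i}\sigma^4/(\sigma^2+w_j^2)$. For every adversary and every $i\le k$,
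\[
\big[\E(\phi_{T_i}-\mu_{T_i})\big]^2\le b_i
\qquad\text{and}\qquad
\E(A_i-\mu_{T_i})^2\le b_i+\sigma^2+w_i^2 .
\]
In particular, the choice $w_i^2=\sqrt{k-1}\,\sigma^2$ gives $F_k\le(2\sqrt{k-1}+1)\sigma^2$.
\end{theorem}

\begin{proof}[Proof sketch]
Given the releases, the conditional mean of the centered process is represented by a vector in a Hilbert space. This vector is a martingale, and round $j$ adds at most $\sigma^2/(\sigma^2+w_j^2)$ to its expected squared norm. The conditional bias of any query is at most $\sigma$ times that norm. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

\subsection{Minimax Lower Bound}\label{sec:lower}

The lower bound uses the richness assumption of \citet{wang2016minimax}, unchanged.
\begin{enumerate}
\item[(C).] There are $t_1,\dots,t_{k-1}\in\cT$ whose values have covariance matrix $\sigma^2I$, and for each $s\in\{\pm1\}^{k-1}$ there is $t(s)\in\cT$ with $\Var(\phi_{t(s)})=\sigma^2$ and $\Cov(\phi_{t(s)},\phi_{t_i})=s_i\sigma^2/\sqrt{k-1}$ for all $i<k$.
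\end{enumerate}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Under (A), (B) and (C),
\[
F_k\ \ge\ \tfrac12\sqrt{k-1}\,\sigma^2 ,
\]
and a single adversary forces this risk on every player.
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$, and put $m=k-1$, $R=\sqrt m/2$ and $\lambda=1/\sqrt R$. The variables $\xi_i=\phi_{t_i}-\mu_{t_i}$, $i\le m$, are independent standard normals. Almost surely, for all $s\in\{\pm1\}^m$,
\begin{equation}\label{eq:linear}
\phi_{t(s)}-\mu_{t(s)}=\frac1{\sqrt m}\sum_{i=1}^m s_i\xi_i ,
\end{equation}
because by (C) the difference of the two sides has second moment $1-2+1=0$.

\emph{The adversary.} She asks $t_1,\dots,t_m$ and observes the errors $Y_i=A_i-\mu_{t_i}=\xi_i+Z_i$. With fresh coins she draws signs $S_1,\dots,S_m$, taking $S_i=1$ with probability $(1+\sin\lambda Y_i)/2$, and a fair sign $\varepsilon$. Her last query is $T_k=t(\varepsilon S)$.

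\emph{The first $m$ rounds.} If $\E Y_i^2>R$ for some $i$ we are done, so assume otherwise. The noise $Z_i$ is generated from $\xi_{1:i-1}$ and the player's coins, so it is independent of $\xi_i$. Integrating by parts against the normal density of $\xi_i$, with $Z_i$ held fixed, and using $\cos x\ge1-x^2/2$, we get
\begin{equation}\label{eq:key}
\E[S_i\xi_i]=\E[\xi_i\sin\lambda Y_i]=\lambda\,\E[\cos\lambda Y_i]
\ \ge\ \lambda\Big(1-\frac{\lambda^2R}{2}\Big)=\frac\lambda2 .
\end{equation}

\emph{The last round.} By \eqref{eq:linear}, the last error is $\varepsilon B+Z_k$, where $B=m^{-1/2}\sum_iS_i\xi_i$. The law of $Z_k$ is announced before $\varepsilon$ is drawn, so $\varepsilon$ is independent of $(B,Z_k)$. Averaging over $\varepsilon$ and then applying \eqref{eq:key},
\[
\E(\varepsilon B+Z_k)^2=\E(B^2+Z_k^2)\ \ge\ (\E B)^2\ \ge\ \frac{m\lambda^2}{4}=\frac{m}{4R}=R. \qedhere
\]
\end{proof}

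\begin{remark}[The choice of the sine]
The sine is convenient because it is bounded by one and its derivative lies above a parabola. Another such function is $g(y)=(3u-u^3)/2$, where $u$ is $y/L$ clipped to $[-1,1]$ and $L=\sqrt{3R}$. It is continuously differentiable with $g'(y)\ge\frac3{2L}(1-y^2/L^2)$. If $S_i$ has conditional mean $g(Y_i)$, then \eqref{eq:key} becomes $\E[S_i\xi_i]=\E g'(Y_i)\ge1/\sqrt{3R}$, and the last round has risk at least $m/(3R)$. Taking $R=\sqrt{m/3}$ gives $F_k\ge\sqrt{(k-1)/3}\,\sigma^2$, twice the original bound. We took this clipped cubic from the dual certificate in the proof of Lemma~10 of \citet{wang2016minimax}. Here it serves directly as the adversary's strategy.
\end{remark}

\section{Discussion}

\paragraph{Richness and dimension.}
Assumption (C) requires $k-1$ independent queries, so it fails when the queries span a space of smaller dimension. \citet[Section~4]{wang2016minimax} raise this issue with the following example.

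\begin{example}\label{ex:linear}
The data are $n$ independent draws from $\cN(\theta,\tau^2I_d)$ with sample mean $\bar X$. The class $\cT$ is the Euclidean unit ball of $\R^d$, and $\phi_t=\langle t,\bar X\rangle$. Assumptions (A) and (B) hold with $\sigma^2=\tau^2/n$.
\end{example}

They ask whether the rate $\sqrt k\sigma^2$ persists for $d<k<d^2$, and conjecture that growth slows once $k>d$. In fact the rate persists throughout this range, and the risk then saturates.

\begin{theorem}[Linear queries]\label{thm:linear}
In Example~\ref{ex:linear},
\[
\tfrac12\min\big\{\lfloor\sqrt{k-1}\rfloor,\,d\big\}\,\sigma^2\ \le\ F_k\ \le\ \min\big\{2\sqrt{k-1}+1,\,d\big\}\,\sigma^2 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The adversary now uses a fair sign in every round. She queries randomly signed coordinates among the first $\min\{\lfloor\sqrt{k-1}\rfloor,d\}$, averages the signed errors to estimate that part of $\bar X-\theta$, and finally queries the direction of her estimate. This is a reconstruction attack in the spirit of \citet{dinur2003revealing}. The full proof is in Appendix~\ref{app:linear}.
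\end{proof}

\section{Conclusion}

The minimax lower bound for Gaussian adaptive data analysis follows from the single inequality~\eqref{eq:key}: an accurate release, rounded by a fixed smooth rule, correlates with the sampling error whatever the noise distribution. The adversary never has to read the announced distributions, and the proof never has to optimize over them. Under (A), (B) and (C), the ratio $F_k/(\sqrt{k-1}\,\sigma^2)$ lies between $1/\sqrt3$ and $2+o(1)$. We have not determined the best constants.

\begin{thebibliography}{99}

\bibitem[Bassily et~al.(2016)]{bassily2016algorithmic}
Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016).
Algorithmic stability for adaptive data analysis. In \emph{STOC}. arXiv:1511.02513.

\bibitem[Bun et~al.(2017)]{bun2017make}
Bun, M., Steinke, T., and Ullman, J. (2017).
Make up your mind: The price of online queries in differential privacy. In \emph{SODA}. arXiv:1604.04618.

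\bibitem[Dinur and Nissim(2003)]{dinur2003revealing}
Dinur, I. and Nissim, K. (2003).
Revealing information while preserving privacy. In \emph{PODS}.

\bibitem[Dwork et~al.(2015)]{dwork2015preserving}
Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015).
Preserving statistical validity in adaptive data analysis. In \emph{STOC}. arXiv:1411.2664.

\bibitem[Gribelyuk et~al.(2026)]{gribelyuk2026adaptive}
Gribelyuk, E., Lin, H., Lyu, X., Majid, M., Woodruff, D.~P., Yu, H., and Zhou, S. (2026).
Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

\bibitem[Hardt and Ullman(2014)]{hardt2014preventing}
Hardt, M. and Ullman, J. (2014).
Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}.

\bibitem[Nissim et~al.(2018)]{nissim2018limits}
Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2018).
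The limits of post-selection generalization. arXiv:1806.06100.

\bibitem[Portella and Harvey(2024)]{portella2024lower}
Portella, V.~S. and Harvey, N. (2024).
Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.

\bibitem[Russo and Zou(2016)]{russo2016controlling}
Russo, D. and Zou, J. (2016).
Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}. Extended version: arXiv:1511.05219.

\bibitem[Stein(1981)]{stein1981estimation}
Stein, C.~M. (1981).
Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9(6), 1135--1151.

\bibitem[Steinke and Ullman(2015)]{steinke2015interactive}
Steinke, T. and Ullman, J. (2015).
Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}.

\bibitem[Wang(2017)]{wang2017thesis}
Wang, Y.-X. (2017).
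\emph{New Paradigms and Optimality Guarantees in Statistical Learning and Estimation}. PhD thesis, Carnegie Mellon University.

\bibitem[Wang et~al.(2016)]{wang2016minimax}
Wang, Y.-X., Lei, J., and Fienberg, S.~E. (2016).
A minimax theory for adaptive data analysis. arXiv:1602.04287.

\end{thebibliography}

\appendix

\section{Technical proofs}

This appendix proves the two complementary results. Neither is needed for Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The potential $\|M_i\|^2$ below is the quantity $\boldsymbol f_i$ of \citet{wang2016minimax}. The standard recursion for Gaussian conditioning (the Kalman update) replaces their block matrix computation.

\begin{proof}
By conditioning on the adversary's coins, and by Jensen's inequality for the first claim, we may assume that $T_i$ is a function of $A_{1:i-1}$. Let $h_t$ denote $\phi_t-\mu_t$ viewed as a vector in $L^2(\cD)$, so that $\|h_t\|\le\sigma$.

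For $i<k$, the likelihood of $A_{1:i}$ at $X=x$ is proportional to $\prod_{j\le i}\exp\{-(A_j-\phi_{T_j}(x))^2/(2w_j^2)\}$. By Bayes' formula, the posterior is therefore the same as if the realized queries had been fixed in advance. Thus, given $A_{1:i}$, the process $\phi_t-\mu_t$ is Gaussian with mean $\langle M_i,h_t\rangle$ and covariance $\langle h_t,C_ih_{t'}\rangle$, where $M_0=0$, $C_0=I$ and
\[
M_i=M_{i-1}+\frac{D_i\,g_i}{v_i+w_i^2},
\qquad
C_i=C_{i-1}-\frac{g_i\otimes g_i}{v_i+w_i^2}.
\]
Here $g_i=C_{i-1}h_{T_i}$, $v_i=\langle h_{T_i},g_i\rangle$ and $D_i=A_i-\mu_{T_i}-\langle M_{i-1},h_{T_i}\rangle$.

By induction $0\preceq C_i\preceq I$, since Cauchy--Schwarz gives $\langle g_i,h\rangle^2\le v_i\langle h,C_{i-1}h\rangle$ for every $h$. Hence $\|g_i\|^2\le v_i\le\sigma^2$. Given $A_{1:i-1}$, the quantities $M_{i-1},g_i,v_i$ are fixed and $D_i\sim\cN(0,v_i+w_i^2)$, so
\[
\E\big[\|M_i\|^2\,\big|\,A_{1:i-1}\big]
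=\|M_{i-1}\|^2+\frac{\|g_i\|^2}{v_i+w_i^2}
\le\|M_{i-1}\|^2+\frac{\sigma^2}{\sigma^2+w_i^2}.
\]
Summing, $\sigma^2\,\E\|M_{i-1}\|^2\le b_i$ for all $i\le k$. Given $A_{1:i-1}$, the variable $\phi_{T_i}-\mu_{T_i}$ has variance at most $\sigma^2$ and mean of absolute value at most $\sigma\|M_{i-1}\|$. Both inequalities follow, as the independent centered noise $Z_i$ adds $w_i^2$ to the second moment. Finally, if every $w_j^2$ equals $\sqrt{k-1}\,\sigma^2$, then $b_i\le\sqrt{k-1}\,\sigma^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}
Releasing exact values has risk at most $\E\|\bar X-\theta\|^2=d\sigma^2$. Together with Theorem~\ref{thm:upper}, this gives the upper bound.

For the lower bound put $m=k-1$, $r=\min\{\lfloor\sqrt m\rfloor,d\}$ and $R=r\sigma^2/2$. We use only queries supported on the first $r$ coordinates, and let $\eta\sim\cN(0,\sigma^2I_r)$ be these coordinates of $\bar X-\theta$. In each round $i\le m$, the adversary draws $T_i$ afresh and uniformly from $\{\pm e_1,\dots,\pm e_r\}$ and observes $Y_i=A_i-\mu_{T_i}=\langle T_i,\eta\rangle+Z_i$. If $\E Y_i^2>R$ for some $i$ we are done, so assume otherwise.

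The query $T_i$ is independent of the $\sigma$-field $\cG_i$ generated by $(\eta,T_{1:i-1},Z_{1:i})$, and it has mean zero and covariance $I_r/r$. Hence $\E[rY_iT_i\mid\cG_i]=\eta$. The vectors $rY_iT_i-\eta$ are therefore martingale differences, each with expected squared norm at most $r^2\E Y_i^2\le r^2R$. So the estimate $\hat\eta=\frac rm\sum_{i\le m}Y_iT_i$ satisfies
\[
\E\|\hat\eta-\eta\|^2\le r^2R/m\le R .
\]
Let $V=\hat\eta/\|\hat\eta\|$, or $V=e_1$ if $\hat\eta=0$. The line spanned by $V$ contains $\hat\eta$, so by Pythagoras $\langle V,\eta\rangle^2\ge\|\eta\|^2-\|\hat\eta-\eta\|^2$. The adversary asks $T_k=\varepsilon V$ with a fresh fair sign $\varepsilon$, which is independent of $(V,\eta,Z_k)$. Then
\[
\E(A_k-\mu_{T_k})^2=\E\big(\langle V,\eta\rangle^2+Z_k^2\big)\ \ge\ r\sigma^2-R=R. \qedhere
\]
\end{proof}

\end{document}
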